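\documentclass[english]{llncs}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\mcf}[1]{\mathcal{#1}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\conv}{conv}

\title{A single flow network for the integer hull of strictly
\texorpdfstring{$\Delta$}{Delta}-modular cographic cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\thispagestyle{plain}

\begin{abstract}
Paat, Walsh, and Xu construct an extended formulation of size $O(n^\Delta)$
for the integer hull of a translated cone in $\mbb{R}^n$ defined by a strictly
$\Delta$-modular matrix with a cographic row matroid. We give a short proof of
their theorem by showing that this integer hull is an affine image of the set
of unit flows in one directed graph. The proof needs no disjunctive
programming and no analysis of vertices, and it improves the size to
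$O(\Delta n^2)$.
\end{abstract}

\section{Introduction}

Let $\mbf{A}\in\mbb{Z}^{m\times n}$ have rank $n\ge1$, let
$\mbf{b}\in\mbb{Z}^m$, and write
\[
\mcf{P}(\mbf{A},\mbf{b}):=\{\mbf{x}\in\mbb{R}^n:\ \mbf{A}\mbf{x}\le\mbf{b}\}.
\]
The {\bf integer hull} of this polyhedron is
$\conv(\mcf{P}(\mbf{A},\mbf{b})\cap\mbb{Z}^n)$. An {\bf extended formulation}
of the integer hull is a system of linear inequalities, in $\mbf{x}$ and
auxiliary variables, whose solution set projects onto it. The {\bf size} of
the formulation is its number of inequalities, where an equation counts as two.

Small sub-determinants can make integer optimization tractable without making
the integer hull easy to describe. If every $n\times n$ sub-determinant of
$\mbf{A}$ is at most $2$ in absolute value, then Artmann et al.~\cite{AWZ}
optimize over the integer hull in strongly polynomial time, yet Cevallos et
al.~\cite{CWZ} show that it need not have an extended formulation of
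polynomial size. On the positive side, Conforti et al.~\cite{CFHW} find a
formulation of quadratic size for the stable set polytopes of graphs without
two disjoint odd cycles.

Paat, Walsh, and Xu~\cite{PWX} carry the methods of~\cite{CFHW} over to a
class of {\bf strictly $\Delta$-modular} matrices, meaning that each nonzero
$n\times n$ sub-determinant equals $\pm\Delta$. In this note, we give a
simpler proof of their main theorem, which also removes $\Delta$ from the
exponent of the size bound.

\section{Results}

We write $\Span(\mbf{A})$ for the real column space of $\mbf{A}$, and
$M(\mbf{A}^\top)$ for the linear matroid on the rows of $\mbf{A}$.

\begin{theorem}\label{thmMain}
Suppose that $\Delta\in\mbb{N}$, a matrix $\mbf{A}\in\mbb{Z}^{m\times n}$ of
rank $n$, and a vector $\mbf{b}\in\mbb{Z}^m$ satisfy the following:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item\label{c1} $\mbf{A}$ is strictly $\Delta$-modular,
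\item\label{c2} $M(\mbf{A}^\top)$ is cographic, and
\item\label{c3} $\mbf{b}\in\Span(\mbf{A})$.
\end{enumerate}
Then $\conv(\mcf{P}(\mbf{A},\mbf{b})\cap\mbb{Z}^n)$ has an extended
formulation of size at most $110\Delta n^2$, and of size at most $6n$ if
$\Delta=1$. It can be constructed in time polynomial in $\Delta$ and the
encoding length of $(\mbf{A},\mbf{b})$.
\end{theorem}

For every fixed $\Delta$, the size is in $O(n^\Delta)$ and the running time is
polynomial. Thus, Theorem~\ref{thmMain} contains~\cite[Theorem 1]{PWX}, and it
is stronger for $\Delta\ge3$.

We first outline the proof and compare it with the original. As
in~\cite{CFHW,PWX}, we view the slack vectors of integer points as nonnegative
integer circulations in a directed graph $H$, subject to one equation in a
group of order $\Delta$. Paat et al.~\cite[Lemma 6]{PWX} show by a zero-sum
argument that a vertex of the convex hull of these circulations consists of at
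most $\Delta-1$ cycles. They enumerate a group element and a starting node for
each cycle, form a Minkowski sum of flow polyhedra for each choice, combine
these sums by Balas's theorem~\cite{Balas}, and then compare vertices and
recession cones.

Our observation is that a single walk can trace all of the cycles, one after
another, if it remembers where the current cycle began and the group element
accumulated so far. The integer unit flows in the resulting network map onto
\emph{exactly} the feasible circulations (Lemma~\ref{lemFlow}). Hence, none of
the steps above is needed. We also shorten the reduction to circulations. The
orientation of $H$ is read off from one linear dependence
(Lemma~\ref{lemOrient}), where~\cite{PWX} appeals to Camion's theorem on
signing totally unimodular matrices~\cite{Camion}.

Several ingredients come from earlier work. The passage to slack space and the
use of one covering graph for each starting node appear in Conforti et
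al.~\cite[Lemmas 12 and 13]{CFHW} for parity constraints, and Paat et al.\ use
covering graphs for general finite abelian groups. When $H$ has one node, our
network is Gomory's shortest path model of the group problem~\cite{Gomory}.
For a related circulation problem, Morell et al.~\cite[Section 3]{MSW} compute
a cheapest closed walk of each label and then combine these walks by dynamic
programming; our network can be seen as a polyhedral counterpart that merges
their two stages. Lemmas~\ref{lemSigns} and~\ref{lemOrient} are classical
statements, which we prove directly. The idea of examining the edges at each
node in Lemma~\ref{lemOrient} is in the spirit of Seymour's test for graphic
matroids~\cite{Seymour}.

Section~\ref{secLemmas} contains the lemmas, and Section~\ref{secProof}
derives Theorem~\ref{thmMain} from them.

\section{Preliminaries and notation}

Matrices and vectors are set in bold, and $\mbf{e}_i$ is a standard unit
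vector. Row $i$ of $\mbf{A}$ is $\mbf{A}_i$, and $\mbf{A}_B$ consists of the
rows indexed by $B$. Graphs may have loops and parallel edges. In the
{\bf node-arc incidence matrix} $\mbf{D}$ of a directed graph, an arc from $u$
to $v$ has the column $\mbf{e}_v-\mbf{e}_u$. The vectors in $\ker\mbf{D}$ are
the {\bf circulations}. We use two textbook facts about flows; see,
e.g.,~\cite[Chapters 11 and 13]{Schrijver}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{fCycles} A nonnegative integer circulation is a sum of incidence
vectors of directed cycles.
\item\label{fIntegral} For each integer vector $\mbf{c}$, the polyhedron
$\{\mbf{z}\ge\mbf{0}:\mbf{D}\mbf{z}=\mbf{c}\}$ is the convex hull of its
integer points.
\end{enumerate}

Our reference for matroids is~\cite{Oxley}. A {\bf circuit} of
$M(\mbf{A}^\top)$ is the index set of a minimal linearly dependent set of
rows. A {\bf bond} of a graph is a minimal nonempty edge cut; in a connected
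graph, these are the cuts with both sides connected. The matroid
$M(\mbf{A}^\top)$ is {\bf cographic} if its circuits are the bonds of a graph
$G=(V,E)$ with $E=\{1,\dots,m\}$. This property survives the deletion of rows,
which corresponds to contracting edges. We always take $G$ to be connected,
since identifying one node from each component does not change the bonds. The
bases are then the complements of spanning trees, so
\begin{equation}\label{eqNodes}
|V|=m-n+1.
\end{equation}
The following result is needed only for the running time, and it plays the
same role in~\cite{PWX}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,start=3]
\item\label{fRealize} If $M(\mbf{A}^\top)$ is cographic, then such a graph $G$
can be computed from $\mbf{A}$ in polynomial time; see~\cite{BC,Seymour}.
\end{enumerate}

\section{Lemmas for Theorem~\ref{thmMain}}\label{secLemmas}

The first two lemmas identify $\Span(\mbf{A})$ with a space of circulations.

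\begin{lemma}\label{lemSigns}
Let $\mbf{A}$ be strictly $\Delta$-modular of rank $n$. Every circuit $C$ of
$M(\mbf{A}^\top)$ is the support of a vector $\mbf{d}\in\{0,\pm1\}^m$ with
$\mbf{d}^\top\mbf{A}=\mbf{0}$.
\end{lemma}
\begin{proof}
Fix $j\in C$ and write $\mbf{A}_j=\sum_{i\in C-j}\mu_i\mbf{A}_i$, where each
$\mu_i$ is nonzero by the minimality of $C$. Extend $C-j$ to a basis $B$.
Cramer's rule gives
$|\mu_i|=|\det\mbf{A}_{B-i+j}|/|\det\mbf{A}_B|=\Delta/\Delta=1$.
\qed
\end{proof}

\begin{lemma}\label{lemOrient}
Let $\mbf{A}$ have rank $n$ and satisfy Conditions~\ref{c1} and~\ref{c2}. In
polynomial time, one can find an orientation $H$ of the graph $G$ whose
node-arc incidence matrix $\mbf{D}$ satisfies $\ker\mbf{D}=\Span(\mbf{A})$.
\end{lemma}
\begin{proof}
The set $\delta(v)$ of non-loop edges at a node $v$ is a disjoint union of
bonds, one for each component of $G-v$. Adding the vectors that
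Lemma~\ref{lemSigns} provides for these bonds, we obtain
$\mbf{d}^v\in\{0,\pm1\}^m$ with support $\delta(v)$ and
$(\mbf{d}^v)^\top\mbf{A}=\mbf{0}$. These $|V|$ vectors lie in
$\ker\mbf{A}^\top$, which has dimension $m-n=|V|-1$. Hence,
\[
\textstyle\sum_{v\in V}\lambda_v\mbf{d}^v=\mbf{0}
\]
for some real numbers $\lambda_v$ that are not all zero. In the coordinate of
an edge $i$ with ends $u\ne v$, this equation reads
$\lambda_ud^u_i=-\lambda_vd^v_i$, so $|\lambda_u|=|\lambda_v|$. As $G$ is
connected, we may scale so that every $\lambda_v$ is $\pm1$.

Let $\mbf{D}$ have the rows $\lambda_v(\mbf{d}^v)^\top$. The column of a
non-loop edge has a $1$ at one end, a $-1$ at the other, and zeros elsewhere,
while the column of a loop is zero. Thus, $\mbf{D}$ is the node-arc incidence
matrix of an orientation of $G$. We have $\mbf{D}\mbf{A}=\mbf{0}$, and
$\dim\ker\mbf{D}=m-(|V|-1)=n$ because $G$ is connected. Therefore,
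$\ker\mbf{D}=\Span(\mbf{A})$. The graph $G$ is computed by~\ref{fRealize}, and
the $\mbf{d}^v$ and $\lambda_v$ by Gaussian elimination.
\qed
\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}\label{lemFlow}
Let $H=(V,E)$ be a directed graph with $V\neq\varnothing$ and node-arc
incidence matrix $\mbf{D}$. Let $w:\mbb{Z}^E\to\Gamma$ be a homomorphism to a
finite abelian group, let $f\in\Gamma$, and set
\[
\mcf{Y}:=\{\mbf{y}\in\mbb{Z}^E_+:\ \mbf{D}\mbf{y}=\mbf{0}
\text{ and } w(\mbf{y})=f\}.
\]
Then $\conv\mcf{Y}$ is a linear image of the polyhedron of uncapacitated unit
flows between two (possibly equal) nodes of a directed graph with at most
$|\Gamma||V|^2$ nodes and $|\Gamma||V||E|$ arcs.
\end{lemma}
\begin{proof}
Write $w_a:=w(\mbf{e}_a)$ for $a\in E$. We build a directed graph
$H'=(V',E')$ from the nodes $(r,v,g)\in V\times V\times\Gamma$, and we call
$r$ the {\bf root} and $g$ the {\bf level}. For each $r\in V$, each arc
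$a\in E$ from $u$ to $v$, and each $g\in\Gamma$, add an arc
\[
(r,a,g):\quad (r,u,g)\longrightarrow(r,v,g+w_a).
\]
Finally, for each $g\in\Gamma$, merge the nodes $(r,r,g)$ with $r\in V$ into a
single node $h_g$ of level $g$, keeping all arcs. Thus, a walk can switch to a
new root only when it has returned to its current one.

Let $\mbf{D}'$ be the node-arc incidence matrix of $H'$, and define
\[
\mcf{F}:=\{\mbf{z}\in\mbb{R}^{E'}_+:\
\mbf{D}'\mbf{z}=\mbf{e}_{h_f}-\mbf{e}_{h_0}\}
\quad\text{and}\quad
\pi(\mbf{z})_a:=\sum_{r\in V}\sum_{g\in\Gamma}z_{(r,a,g)}.
\]
We show that $\pi(\mcf{F}\cap\mbb{Z}^{E'})=\mcf{Y}$. Taking convex hulls and
using~\ref{fIntegral} then gives $\pi(\mcf{F})=\conv\mcf{Y}$.

Let $\mbf{y}\in\mcf{Y}$, and decompose $\mbf{y}$ into directed cycles
by~\ref{fCycles}. Consider one of these cycles, with incidence vector
$\mbf{c}$, and choose a node $r$ on it. For any $g\in\Gamma$, following the
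cycle from $(r,r,g)$ along arcs with root $r$ gives a walk in $H'$ from $h_g$
to $h_{g+w(\mbf{c})}$. Starting at $h_0$ and following the cycles in turn, we
obtain a walk that ends at $h_{w(\mbf{y})}=h_f$. The vector $\mbf{z}$ that
counts how often this walk uses each arc lies in $\mcf{F}\cap\mbb{Z}^{E'}$,
and $\pi(\mbf{z})=\mbf{y}$.

Conversely, let $\mbf{z}\in\mcf{F}\cap\mbb{Z}^{E'}$. Then
$\pi(\mbf{z})=\sum_{r\in V}\mbf{y}^r$, where
$y^r_a:=\sum_{g\in\Gamma}z_{(r,a,g)}$. If $v\ne r$, then none of the nodes
$(r,v,g)$ was merged, so
\[
\textstyle(\mbf{D}\mbf{y}^r)_v=\sum_{g\in\Gamma}(\mbf{D}'\mbf{z})_{(r,v,g)}=0.
\]
The entries of $\mbf{D}\mbf{y}^r$ sum to zero, so the entry at $r$ vanishes as
well. Hence, $\pi(\mbf{z})$ is a nonnegative integer circulation. Next, let
$\ell:\mbb{Z}^{V'}\to\Gamma$ be the homomorphism that maps the unit vector of
each node to its level. It maps column $(r,a,g)$ of $\mbf{D}'$ to
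$(g+w_a)-g=w_a$. Therefore,
\[
w(\pi(\mbf{z}))=\ell(\mbf{D}'\mbf{z})=\ell(\mbf{e}_{h_f}-\mbf{e}_{h_0})=f,
\]
and $\pi(\mbf{z})\in\mcf{Y}$.
\qed
\end{proof}

\section{A proof of Theorem~\ref{thmMain}}\label{secProof}

We begin with a standard count of the rows. By Condition~\ref{c3}, zero rows
of $\mbf{A}$ have right-hand side zero, and equal rows have equal right-hand
sides. Thus, we can delete zero rows and repeated rows without affecting
$\mcf{P}(\mbf{A},\mbf{b})$ or the hypotheses. We claim that now $m\le6n$. By
Lemma~\ref{lemSigns}, parallel rows differ only in sign, so choosing one row
from each parallel class gives $m'\ge m/2$ rows. They form a cographic matroid
of rank $n$ with no circuit of fewer than three elements. By~\eqref{eqNodes},
its graph has $m'-n+1$ nodes. Either there is only one node and $m'=n$, or
every degree is at least three and $3(m'-n+1)\le2m'$. In both cases
$m'\le3n$, which proves the claim.

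Choose a basis $B$ of the rows, so $|\det\mbf{A}_B|=\Delta$. Define the
$n\times m$ matrix $\mbf{W}$ by $\mbf{W}\mbf{y}:=\mbf{A}_B^{-1}\mbf{y}_B$, and
note that $\mbf{W}\mbf{A}$ is the identity.

If $\Delta=1$, then $\mbf{W}\mbf{b}$ is an integer vector, and
$\mcf{P}(\mbf{A},\mbf{b})=\mbf{W}\mbf{b}+\{\mbf{x}:\mbf{A}\mbf{x}\le\mbf{0}\}$
by Condition~\ref{c3}. An integer translate of a rational cone is its own
integer hull, so the $m\le6n$ inequalities $\mbf{A}\mbf{x}\le\mbf{b}$ are the
desired formulation.

For general $\Delta$, take $H=(V,E)$ and $\mbf{D}$ from Lemma~\ref{lemOrient},
and apply Lemma~\ref{lemFlow} with
\[
\Gamma:=(\mbf{A}_B^{-1}\mbb{Z}^n)/\mbb{Z}^n,\qquad
w(\mbf{y}):=\mbf{W}\mbf{y}+\mbb{Z}^n,\qquad
f:=w(\mbf{b}).
\]
The group $\Gamma$ has order $|\det\mbf{A}_B|=\Delta$. Since
$\mbf{b}\in\Span(\mbf{A})=\ker\mbf{D}$, the slack map
$\mbf{x}\mapsto\mbf{y}=\mbf{b}-\mbf{A}\mbf{x}$ is a bijection from $\mbb{R}^n$
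to $\ker\mbf{D}$, with inverse $\mbf{x}=\mbf{W}(\mbf{b}-\mbf{y})$. These two
formulas show that $\mbf{x}$ is integer if and only if $\mbf{y}$ is integer
and $w(\mbf{y})=f$. Also, $\mbf{x}\in\mcf{P}(\mbf{A},\mbf{b})$ if and only if
$\mbf{y}\ge\mbf{0}$. Hence,
$\mcf{P}(\mbf{A},\mbf{b})\cap\mbb{Z}^n=
\{\mbf{W}(\mbf{b}-\mbf{y}):\mbf{y}\in\mcf{Y}\}$, and Lemma~\ref{lemFlow} yields
\[
\conv(\mcf{P}(\mbf{A},\mbf{b})\cap\mbb{Z}^n)=
\left\{\mbf{x}\in\mbb{R}^n:
\begin{array}{l}
\exists\,\mbf{z}\ge\mbf{0}\text{ with }
\mbf{D}'\mbf{z}=\mbf{e}_{h_f}-\mbf{e}_{h_0}\\
\text{and }\mbf{x}=\mbf{W}(\mbf{b}-\pi(\mbf{z}))
\end{array}\right\}.
\]
As $|V|\le m\le6n$, the size of this formulation is at most
\[
\Delta|V|m+2\Delta|V|^2+2n\le110\Delta n^2.
\]

It remains to check the running time. Represent each element of $\Gamma$ by
its unique point in $[0,1)^n$, whose entries are multiples of $1/\Delta$. The
columns of $\mbf{A}_B^{-1}$ generate $\Gamma$, so all elements can be listed
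with at most $\Delta n$ vector additions modulo $\mbb{Z}^n$. The graph $H$ is
found in polynomial time by Lemma~\ref{lemOrient}, and $H'$ and $\pi$ are then
written down from their definitions.
\qed

\end{document}
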